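\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\calL}{\mathcal L}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\upc}{u_{\mathrm{pc}}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The shortest laser path that melts a layer, via a Kneser--Poulsen theorem for semilinear equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines how much area a laser path of given length can melt in the steady heat model of powder bed fusion. For all values of the physical parameters, a path of length $L$ melts an area of at most $hL+\pi h^2/4$, where $h$ is the largest spacing at which parallel lines melt the whole plane. Consequently, the shortest open curve that melts a region $\Omega_T$ has length $|\Omega_T|/h$, up to a perimeter term, and parallel hatching achieves this value. The proof rests on a Kneser--Poulsen theorem for nonlinear equations, valid in every dimension: if the absorption $f$ is increasing and concave, all increasing convex integrals of the solution to $-\Delta w+w+f(w)=\mu$ decrease when the sources that form $\mu$ move continuously apart. We apply it to a penalized obstacle problem, along the unfolding of the curve given by the carpenter's rule theorem.
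\end{abstract}

\bigskip
\hrule
\tableofcontents
\hrule
\bigskip

\section{Introduction}

\noindent In powder bed fusion, each layer of a part is made by moving a beam along an open curve until a prescribed region has melted. The time spent on the layer is proportional to the length of this curve. The usual choice is a contour filled with equally spaced parallel strokes, called a hatching. It is natural to ask whether a spiral, a labyrinth or some other pattern could do the same job with a substantially shorter path.

This question has been studied numerically. Boissier, Allaire and Tournier \cite{BAT} introduced a steady model in which the path is a line source, and they minimized its length under temperature constraints by shape optimization. Dapogny \cite[\S 5.3]{Dap} uses the same model as an application of a body-fitted method for tracking open curves, with an objective function that measures the failure to melt the target. Optimality conditions for a time-dependent model are derived in \cite{HPW}. These approaches concern local minimizers, and they do not say how short a path can be.

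Global optimality of parallel structures is known for two other kinds of problems. In the first, the curve carries a Dirichlet condition, or only the distance to the curve matters. The prototype is Hotelling's bound $2tL+\pi t^2$ for the area within distance $t$ of a curve of length $L$ \cite{Hot}. A later example is Tilli's proof \cite{Til} that combs asymptotically minimize compliance, in the setting of \cite{BS}. In the second kind, the cost is quadratic. Reggiani \cite{Reg} recently proved the minimality of lamellae for the Ohta--Kawasaki and Yukawa energies, and optimal rates for quadratic discrepancies of curves are found in \cite{EGNS}.

Melting belongs to neither kind. Heat from different portions of the path adds up, so that the melted region is not contained in any tube of fixed width around it. Moreover, the constraint is pointwise: one must maximize the minimum of a potential. This is a polarization problem, and such problems are delicate even for points on a line \cite{FS}.

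The present article proves that Hotelling's formula nevertheless bounds the melted area, with $2t$ equal to the critical spacing of a hatching. No restriction is placed on the parameters, on the curvature of the path or on its self-intersections. The proof has three stages.
\begin{enumerate}
\item The temperature is bounded above by means of an obstacle problem, of the type used in partial balayage \cite{GS}. In this problem, parallel lines at the critical spacing no longer interact. It then suffices to compare the path with one straight segment.
\item The obstacle problem is shown to depend monotonically on the mutual distances of its sources, along continuous motions.
\item The carpenter's rule theorem \cite{CDR,Str} unfolds the path into a segment by a motion in which no distance decreases.
\end{enumerate}

The second stage is the main new ingredient, and it holds for a general class of semilinear equations in $\R^n$. Its model is the theorem of Csik\'os \cite{Csi}, which states that the volume of a union of balls does not decrease when the centers move continuously apart. Bezdek and Connelly \cite{BC} deduced the planar Kneser--Poulsen conjecture from the formula of Csik\'os by adding two dimensions, and Aishwarya and Li \cite{AL} obtained analogous statements for Gaussian convolutions. We borrow from these works the idea of writing a gradient as a sum of central pair forces, and that of adding two dimensions. In all of them, the function to be integrated is an explicit expression in the distances to the centers. Here it solves a nonlinear equation, and we extend both this equation and its adjoint to a half-space. We are not aware of an earlier Kneser--Poulsen theorem for such equations, nor of an earlier sharp bound for the melted area.

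Section \ref{sec.main} presents the model and the results about laser paths. Section \ref{sec.KP} proves the Kneser--Poulsen theorem, and Section \ref{sec.straight} applies it to curves. The results of Section \ref{sec.main} are deduced in Section \ref{sec.app}, and Section \ref{sec.concl} lists what remains open. An existence lemma is proved in the appendix.

\section{The melting problem and the main results}\label{sec.main}

\subsection{The thermal model}

\noindent Let $D$ be the plane or a bounded Lipschitz domain in $\R^2$. A \emph{path of duration $L$} is a $1$-Lipschitz map $\xi:[0,L]\to D$, and $\mu_\xi$ is the image of Lebesgue measure by $\xi$. If $\xi$ parametrizes a simple curve $\Gamma$ by arc length, then $L=|\Gamma|$ and $\mu_\xi$ is the length measure $\delta_\Gamma$. The definition also lets the beam slow down, stop, or cross its own track.

Let $\mu$ be the sum of the measures of finitely many paths. As in \cite{BAT,Dap}, the temperature $u$ solves
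\begin{equation}\label{eq.heat}
\left\{\begin{array}{cl}
-\gamma\Delta u+\beta(u-u_0)=q\mu&\text{in }D,\\
\partial u/\partial n=0&\text{on }\partial D,
\end{array}\right.
\end{equation}
where $\gamma,\beta,q>0$ and $u_0$ are constants. If $D=\R^2$, we require $u\to u_0$ at infinity. A point is \emph{melted} if $u\ge\upc$ there, where $\upc>u_0$ is the phase change temperature. We set
\begin{equation}\label{eq.h}
\e=\sqrt{\frac\gamma\beta},\qquad m=\frac{\sqrt{\gamma\beta}\,(\upc-u_0)}{q},\qquad h=2\e\arsinh\frac1{2m}.
\end{equation}

In the proofs, we take $\e$ as the unit of length and $q/\sqrt{\gamma\beta}$ as the unit for $u-u_0$. The equation becomes $-\Delta u+u=\mu$ and the melting threshold becomes $m$. Let $K>0$ be the fundamental solution of $1-\Delta$. Then
\begin{equation}\label{eq.dec}
u=K*\mu+v,
\end{equation}
where $v=0$ if $D=\R^2$. Otherwise, $v\in H^1(D)$ solves $\Delta v=v$ with Neumann data $-\partial(K*\mu)/\partial n$. Formula \eqref{eq.dec} defines $u$ pointwise, as a lower semicontinuous function. By mollifying $\mu$, one sees that $u\ge0$ and $\int_Du\dd x=\mu(D)$.

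In these units, write $t=h/2$, so that $2m\sinh t=1$. The lines $\R\times h\Z$ generate the temperature
\begin{equation}\label{eq.U}
U(x)=m\cosh\big(t-\dist(x_2,h\Z)\big),
\end{equation}
whose minimum is exactly $m$. Thus $h$ is the largest spacing at which an infinite hatching melts the plane.

\subsection{Statement of the results}

\begin{theorem}\label{th.area}
Let $D$ be the plane or a rectangle. For any $N$ paths of total duration $L$, the solution to \eqref{eq.heat} satisfies
\begin{equation}\label{eq.area}
\big|\{x\in D:\ u(x)\ge\upc\}\big|\ \le\ hL+N\,\frac{\pi h^2}4 .
\end{equation}
\end{theorem}

The coefficient $h$ cannot be improved, as the next theorem shows. In the following, the target $\Omega_T\Subset D$ is the interior of a piecewise $\mathcal C^1$ Jordan curve. We denote by $L^*(\Omega_T)$ the infimum of the lengths of the simple open curves that melt every point of $\Omega_T$.

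\begin{theorem}\label{th.short}
Let $D$ be the plane or a rectangle. Assume that $\Omega_T$ has diameter at least $2\e$ and lies at distance more than $\e$ from $\partial D$. Then
$$\frac{|\Omega_T|}h-\frac{\pi h}4\ \le\ L^*(\Omega_T)\ \le\ \frac{|\Omega_T|}h+C\,|\partial\Omega_T|,$$
where $C$ depends only on $m$. The upper bound is realized by a small perturbation of a hatching of spacing $h$, completed by a fixed number of contour passes.
\end{theorem}

The same threshold governs the objective function of \cite[\S 5.3]{Dap},
$$J=\int_{\Omega_T}[u-\upc]_-^2\dd x+\int_{D\setminus\overline{\Omega_T}}[u-\upc]_+^2\dd x,$$
in an arbitrary domain that is large compared with $\e$.

\begin{corollary}\label{cor.J}
Let $D$ be a bounded Lipschitz domain and $\Omega_T\Subset D$. Consider the dilated sets $RD$ and $R\Omega_T$ as $R\to\infty$, with fixed physical constants.
\begin{enumerate}
\item[(i)] There are simple open curves of length $R^2|\Omega_T|/h+O(R)$ that melt all of $R\Omega_T$ and satisfy $J=O(R)$.
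\item[(ii)] If paths of duration $L_R$ satisfy $J=o(R^2)$, then $\liminf L_R/R^2\ge|\Omega_T|/h$.
\end{enumerate}
\end{corollary}

Finally, we solve the corresponding polarization problem on flat tori, for the screened and the logarithmic kernels.

\begin{corollary}\label{cor.torus}
Let $\mu$ be the length measure of a non-contractible closed curve of length $L$ on a flat two-dimensional torus $\mathbb T$, and let $d=|\mathbb T|/L$. For $\kappa>0$, let $u_\kappa$ solve $-\Delta u_\kappa+\kappa^2u_\kappa=\mu$, and let $u_*$ be the solution to $-\Delta u_*=\mu-1/d$ with mean zero. Then
$$\min_{\mathbb T}u_\kappa\le\frac1{2\kappa\sinh(\kappa d/2)}\qquad\text{and}\qquad\min_{\mathbb T}u_*\le-\frac d{24}.$$
Both bounds are attained by simple closed geodesics.
\end{corollary}

\begin{remark}
The balance of energy $\int_Du\dd x=L$ only bounds the melted area by $L/m=2L\sinh t$, whereas the leading term in \eqref{eq.area} is $2Lt$. The improvement comes from the connectedness of the paths. Indeed, a large number of tiny strokes can imitate a uniform source of intensity just above $m$, so some dependence on $N$ is unavoidable. For the parameters used in \cite[\S 5.3]{Dap}, formula \eqref{eq.h} gives $h\approx0.41$.
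\end{remark}

\section{A Kneser--Poulsen theorem for semilinear equations}\label{sec.KP}

\noindent This section takes place in $\R^n$, $n\ge1$. We fix two functions $f,\Phi\in\mathcal C^\infty(\R)$ with bounded first derivatives, such that
\begin{equation}\label{eq.hyp}
f(0)=\Phi(0)=0,\qquad f'\ge0,\quad f''\le0,\qquad\Phi'\ge0,\quad\Phi''\ge0.
\end{equation}
We study the integral $\int_{\R^n}\Phi(w)\dd x$, where $w$ solves
\begin{equation}\label{eq.w}
-\Delta w+w+f(w)=\mu\quad\text{in }\R^n.
\end{equation}

\subsection{The state equation and the statement of the theorem}

\noindent We first collect some elementary facts. For $\lambda>0$, let $K_\lambda$ be the fundamental solution of $\lambda-\Delta$. It is positive and has integral $1/\lambda$.

\begin{lemma}\label{lem.w}
For every finite measure $\mu\ge0$, equation \eqref{eq.w} has a unique solution $w_\mu\in L^1(\R^n)$. It is nonnegative and has the following properties.
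\begin{enumerate}
\item[(i)] $\int_{\R^n}(w_\mu+f(w_\mu))\dd x=\mu(\R^n)$.
\item[(ii)] If $W\in L^1(\R^n)$ satisfies $-\Delta W+W+f(W)\ge\mu$ in the sense of distributions, then $W\ge w_\mu$. The same holds with both inequalities reversed.
\item[(iii)] $w_{\mu+\nu}\ge w_\mu+w_\nu$.
\item[(iv)] If $\mu_k\to\mu$ weakly, with supports in a fixed compact set, then $w_{\mu_k}\to w_\mu$ in $L^1(\R^n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=1+\sup f'$. The solutions are the fixed points of
$$\calT w=K_\lambda*\big(\mu+(\lambda-1)w-f(w)\big).$$
This map preserves order, and it is a contraction of $L^1$ with ratio $1-1/\lambda$. Since $\calT0\ge0$, the first assertions follow. Integrating $w=\calT w$ gives (i).

In (ii), we have $(\lambda-\Delta)(W-\calT W)\ge0$. Mollification and the maximum principle give $W\ge\calT W$, and hence $W\ge\calT^kW\to w_\mu$. Since $f$ is subadditive on $[0,\infty)$, the function $w_\mu+w_\nu$ is a subsolution for $\mu+\nu$, which proves (iii). Finally,
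$$\|w_{\mu_k}-w_\mu\|_{L^1}\le\lambda\|K_\lambda*(\mu_k-\mu)\|_{L^1}.$$
The right-hand side tends to $0$ because $y\mapsto K_\lambda(\cdot-y)$ is continuous with values in $L^1$.
\end{proof}

Let $\varrho_1,\dots,\varrho_M\in\mathcal C^\infty([0,\infty))$ be nonincreasing functions with compact support. For centers $x_1,\dots,x_M\in\R^n$, we define
\begin{equation}\label{eq.I}
I(x_1,\dots,x_M)=\int_{\R^n}\Phi(w_\mu)\dd x,\quad\text{where }\mu=\sum_{j=1}^M\varrho_j\Big(\frac{|x-x_j|^2}2\Big)\dd x.
\end{equation}
A motion $\tau\mapsto(x_1(\tau),\dots,x_M(\tau))$ is called \emph{expansive} if it is continuous and piecewise differentiable, and if all the distances $|x_i(\tau)-x_j(\tau)|$ are nondecreasing.

\begin{theorem}\label{th.KP}
The function $I$ is of class $\mathcal C^1$. At every configuration, there are numbers $\omega_{ij}=\omega_{ji}\ge0$ such that
\begin{equation}\label{eq.force}
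\nabla_{x_j}I=\sum_{i=1}^M\omega_{ij}\,(x_i-x_j),\qquad j=1,\dots,M.
\end{equation}
In particular, $I$ is nonincreasing along every expansive motion.
\end{theorem}

\subsection{An extension to a half-space}

\noindent Let $H=\R^n\times[0,\infty)$, with variables $(x,s)$. Let $\calS$ be the space of functions that are smooth on $H$, up to the boundary, and rapidly decreasing together with all their derivatives. We introduce the operators
$$\calL_0=\Delta_x+2s\,\partial_s^2,\qquad\calL_2=\calL_0+2\partial_s,\qquad R_y=\nabla_x-(x-y)\,\partial_s\quad(y\in\R^n).$$
They have the following four properties.

\begin{itemize}
\item \textit{Restriction.} On $\{s=0\}$, the operator $\calL_0$ reduces to $\Delta_x$. In particular, $\calL_0v\ge0$ at every point where a smooth function $v$ attains its minimum over $H$, even if this point lies on the boundary.

\item \textit{Lifting.} Set $\widetilde v(x,z)=v(x,|z|^2/2)$ for $z\in\R^2$. By Whitney's theorem on smooth even functions \cite{Whi}, this identifies $\calS$ with the Schwartz functions on $\R^{n+2}$ that are radial in $z$. It turns $\calL_2$ into the Laplace operator of $\R^{n+2}$, and $2\pi\dd x\dd s$ into Lebesgue measure.

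\item \textit{Action on radial sources.} For every smooth function $\varrho$,
\begin{equation}\label{eq.Rrad}
R_y\Big[\varrho\Big(\frac{|x-x_i|^2}2+s\Big)\Big]=-\varrho'\Big(\frac{|x-x_i|^2}2+s\Big)\,(x_i-y).
\end{equation}

\item \textit{Intertwining.} We have
\begin{equation}\label{eq.inter}
\partial_s\calL_0=\calL_2\partial_s\qquad\text{and}\qquad R_y\calL_0=\calL_2R_y.
\end{equation}
\end{itemize}

The first identity in \eqref{eq.inter} is the classical recurrence of axially symmetric potential theory \cite{Wei}. The second one follows by subtracting the two formulas
$$\calL_2\nabla_xv=\nabla_x\calL_0v+2\nabla_x\partial_sv,\qquad\calL_2\big((x-y)\partial_sv\big)=(x-y)\partial_s\calL_0v+2\nabla_x\partial_sv.$$

We also need the following existence result, which is proved in Appendix \ref{app}.

\begin{lemma}\label{lem.ext}
Let $g\in\mathcal C^\infty(\R)$ have bounded derivative and satisfy $g(0)=0$. Let $b,S\in\calS$, with $g'(r)+b(x,s)\ge0$ for all $r\in\R$ and $(x,s)\in H$. Then there exists $v\in\calS$ such that
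$$-\calL_0v+v+g(v)+bv=S\quad\text{in }H.$$
\end{lemma}

\begin{remark}
Here is the reason for the choice of $\calL_0$. Put $a_j=|x-x_j|^2/2+s$. For a function of the form $\Psi(a_1,\dots,a_M)$, one finds
$$\calL_0\Psi=\sum_{i,j}\Big(a_i+a_j-\frac{|x_i-x_j|^2}2\Big)\partial_i\partial_j\Psi+n\sum_i\partial_i\Psi,$$
in which $s$ no longer appears. Thus $\calL_0$ is the Laplace operator of $\R^n$ written in terms of squared distances, and continued to distances that are realized only outside $\R^n$.
\end{remark}

\subsection{Proof of Theorem \ref{th.KP}}

\noindent Fix the centers and write $w=w_\mu$ and $R_j=R_{x_j}$. Define on $H$
$$S=\sum_{i=1}^M\varrho_i\Big(\frac{|x-x_i|^2}2+s\Big),\qquad\sigma_i=-\varrho_i'\Big(\frac{|x-x_i|^2}2+s\Big)\ge0.$$
By \eqref{eq.Rrad},
\begin{equation}\label{eq.RS}
R_jS=\sum_i\sigma_i\,(x_i-x_j)\qquad\text{and}\qquad R_j\sigma_j=0.
\end{equation}

\noindent\textit{Step 1: We extend the state and the adjoint state.}

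Lemma \ref{lem.ext} provides $F\in\calS$ such that
\begin{equation}\label{eq.F}
-\calL_0F+F+f(F)=S.
\end{equation}
The function $F(\cdot,0)$ solves \eqref{eq.w}, so $F(\cdot,0)=w$.

Set $V=1+f'(F)\ge1$ and $P_\infty=\Phi'(0)/(1+f'(0))\ge0$. The function $\Phi'(F)-VP_\infty$ belongs to $\calS$. We apply Lemma \ref{lem.ext} with this right-hand side, $g(r)=f'(0)r$ and $b=f'(F)-f'(0)$. Adding $P_\infty$ to the solution, we obtain $P\in P_\infty+\calS$ such that
\begin{equation}\label{eq.P}
-\calL_0P+VP=\Phi'(F).
\end{equation}
If $P$ took a negative value, it would attain a negative minimum, and the left-hand side of \eqref{eq.P} would be negative there. Since $\Phi'\ge0$, we conclude that $P\ge0$.
\medskip

\noindent\textit{Step 2: We write the gradient of $I$ as an integral over $H$.}

The map $\calT$ is a contraction of $L^1\cap L^\infty$, and it is of class $\mathcal C^1$ jointly in its argument and in the centers. By the implicit function theorem, $w$ and $I$ are $\mathcal C^1$ functions of the centers. The vector $w'=\nabla_{x_j}w\in L^1\cap L^\infty$ solves
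$$-\Delta w'+(1+f'(w))w'=\sigma_j(x,0)(x-x_j).$$
The function $P(\cdot,0)$ is bounded together with its derivatives. By \eqref{eq.P}, it solves the same equation with right-hand side $\Phi'(w)$. Therefore
$$\nabla_{x_j}I=\int_{\R^n}\Phi'(w)w'\dd x=\int_{\R^n}P(x,0)\,\sigma_j(x,0)\,(x-x_j)\dd x.$$
Since $\sigma_jP$ has compact support in $H$, the last integral equals $\int_HR_j(\sigma_jP)\dd x\dd s$. Indeed, the term $\nabla_x(\sigma_jP)$ integrates to zero, and the term $-(x-x_j)\partial_s(\sigma_jP)$ gives the boundary value. Using $R_j\sigma_j=0$, we obtain
\begin{equation}\label{eq.grad}
\nabla_{x_j}I=\int_H\sigma_j\,R_jP\dd x\dd s.
\end{equation}

\noindent\textit{Step 3: We compute $R_jF$ and $R_jP$.}

The operator $-\Delta+\widetilde V$ has a self-adjoint, positivity preserving inverse on $L^2(\R^{n+2})$, which commutes with the rotations in $z$. By lifting, it defines a self-adjoint, positivity preserving operator $T=(-\calL_2+V)^{-1}$ on $L^2(H)$. We set $G_i=T\sigma_i\ge0$.

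We now apply $R_j$ to \eqref{eq.F} and \eqref{eq.P}. Each component of $R_j$ is a vector field, so the chain rule, \eqref{eq.inter} and \eqref{eq.RS} give
$$(-\calL_2+V)R_jF=\sum_i\sigma_i(x_i-x_j),\qquad(-\calL_2+V)R_jP=Q\,R_jF,$$
where
$$Q=\Phi''(F)-Pf''(F).$$
The function $Q$ is bounded, and it is nonnegative by \eqref{eq.hyp} and Step 1. The components of $R_jF$ and $R_jP$ belong to $\calS$. Hence
$$R_jF=\sum_iG_i\,(x_i-x_j),\qquad R_jP=\sum_iT(QG_i)\,(x_i-x_j).$$

\noindent\textit{Step 4: We conclude.}

We insert the last formula into \eqref{eq.grad} and use the symmetry of $T$. This yields \eqref{eq.force}, with
\begin{equation}\label{eq.omega}
\omega_{ij}=\int_H\big(\Phi''(F)-Pf''(F)\big)\,G_iG_j\dd x\dd s.
\end{equation}
These numbers are symmetric and nonnegative. At each time where an expansive motion is differentiable, we get
$$\frac{\mathrm dI}{\mathrm d\tau}=\sum_{i,j}\omega_{ij}(x_i-x_j)\cdot\frac{\mathrm dx_j}{\mathrm d\tau}=-\frac12\sum_{i<j}\omega_{ij}\frac{\mathrm d}{\mathrm d\tau}|x_i-x_j|^2\le0.$$
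As $I$ is continuous along the motion, it is nonincreasing. \qed

\section{Straightening an open curve}\label{sec.straight}

\noindent We return to the plane and prove that the straight segment is extremal among all paths of given duration.

\begin{theorem}\label{th.straight}
Let $f$ and $\Phi$ be as in Section \ref{sec.KP}. Let $\xi$ be a path of duration $L$ in $\R^2$, and let $\nu_L$ be the length measure of a segment of length $L$. Then
$$\int_{\R^2}\Phi(w_{\mu_\xi})\dd x\ \ge\ \int_{\R^2}\Phi(w_{\nu_L})\dd x.$$
\end{theorem}

We use the carpenter's rule theorem in the following form; see also \cite{Str}.

\begin{theorem}[Connelly, Demaine and Rote \cite{CDR}]\label{th.CDR}
Every simple polygonal arc in the plane can be moved to a straight segment by a continuous, piecewise differentiable motion that preserves the length of each edge and does not decrease the distance between any two vertices.
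\end{theorem}

Such a motion is expansive for any finite set of points attached to the edges. Indeed, if $x=(1-\theta)a+\theta b$ lies on an edge $[a,b]$, then
$$|x-y|^2=(1-\theta)|a-y|^2+\theta|b-y|^2-\theta(1-\theta)|a-b|^2.$$
One applies this identity first with $y$ a vertex, and then with $y$ any point of an edge.

The next lemma reduces general paths to simple arcs.

\begin{lemma}\label{lem.simple}
Let $\xi$ be a path of duration $L>0$, and let $\mathcal O$ be a bounded neighborhood of its image. There are simple polygonal arcs $\Gamma_k\subset\mathcal O$ such that $\delta_{\Gamma_k}\to\mu_\xi$ weakly. In particular, $|\Gamma_k|\to L$.
\end{lemma}

\begin{proof}
Divide $[0,L]$ into $k$ equal intervals. On each of them, replace $\xi$ by two consecutive segments of length $L/(2k)$ that join the same endpoints; this is possible because $\xi$ is $1$-Lipschitz. We obtain a polygonal path $\zeta$ of unit speed, within uniform distance $2L/k$ of $\xi$. After an arbitrarily small perturbation of the vertices, its only self-intersections are finitely many transversal double points, interior to edges. We parametrize it again by arc length.

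Suppose that $\zeta(\tau_1)=\zeta(\tau_2)$ with $\tau_1<\tau_2$, and let $\eta>0$ be small. Follow $\zeta$ until time $\tau_1-\eta$ and go straight to $\zeta(\tau_2-\eta)$. Then follow $\zeta$ backwards until time $\tau_1+\eta$, go straight to $\zeta(\tau_2+\eta)$, and finish along $\zeta$. The two new segments are opposite sides of a small rectangle centered at the double point. The new path therefore has one double point fewer, and its length measure has changed by at most $8\eta$ in total variation. Finitely many such operations produce $\Gamma_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.straight}]
Since $\Phi$ is Lipschitz, Lemmas \ref{lem.w}(iv) and \ref{lem.simple} allow us to assume that $\xi$ parametrizes a simple polygonal arc by arc length. Place the centers at $x_j=\xi(jL/M)$, $j=1,\dots,M$. In \eqref{eq.I}, give each source the same profile, with mass $L/M$ and radius at most $1/M$. By Theorems \ref{th.CDR} and \ref{th.KP}, $I(x_1,\dots,x_M)$ is at least the value of $I$ at $M$ collinear centers with spacing $L/M$. As $M\to\infty$, the two sources converge weakly to $\mu_\xi$ and, after a rigid motion, to $\nu_L$. Lemma \ref{lem.w}(iv) ends the proof.
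\end{proof}

\section{Application to the optimization of the laser path}\label{sec.app}

\noindent This section proves the results of Section \ref{sec.main}. We work in the normalized units, where $h=2t$ and $2m\sinh t=1$.

\subsection{The bound on the melted area}

\begin{proof}[Proof of Theorem \ref{th.area}]
In the first three steps, $D=\R^2$.
\medskip

\noindent\textit{Step 1: We introduce a penalized obstacle problem.}

Let $\chi\in\mathcal C^\infty(\R)$ be nondecreasing and concave, with $\chi(0)=0$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$. Note that $r\le\chi(r)\le2r$ on $[0,1]$. For $\delta>0$, we take $f(r)=m\chi(r/\delta)$ in \eqref{eq.w}. Using Lemma \ref{lem.w}(i), we set
\begin{equation}\label{eq.A}
A_\delta(\mu):=\int_{\R^2}\chi(w_\mu/\delta)\dd x=\frac1m\Big(\mu(\R^2)-\int_{\R^2}w_\mu\dd x\Big).
\end{equation}
The temperature $u=K*\mu$ satisfies $u-w_\mu=K*f(w_\mu)\le m$ almost everywhere. Hence $w_\mu\ge\delta$ wherever $u\ge m+\delta$, and
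$$|\{u\ge m+\delta\}|\le A_\delta(\mu).$$

\noindent\textit{Step 2: We straighten the paths.}

By \eqref{eq.A} and Lemma \ref{lem.w}(iii), $A_\delta$ is subadditive. By \eqref{eq.A} and Theorem \ref{th.straight} with $\Phi(r)=r$, it does not decrease when a path is replaced by a segment of the same duration. If the paths have durations $L_1,\dots,L_N$, we obtain
\begin{equation}\label{eq.sum}
|\{u\ge m+\delta\}|\le\sum_{i=1}^NA_\delta(\nu_{L_i}).
\end{equation}

\noindent\textit{Step 3: We estimate $A_\delta$ for a segment.}

Let $k=\sqrt{m/\delta}$ and define the decreasing function
$$W(r)=\left\{\begin{array}{cl}
\delta+m\big(\cosh(t-r)-1\big)&\text{if }0\le r\le t,\\
\delta\,e^{-k(r-t)}&\text{if }r>t.
\end{array}\right.$$
For $r<t$, we have $f(W)=m$ and $W''=W-\delta+m$. For $r>t$, we have $W''=mW/\delta\le f(W)$. At $r=t$, the derivative $W'$ jumps downwards. Thus $W''\le W+f(W)$ in the sense of distributions on $(0,\infty)$. Moreover, $W'(0)=-m\sinh t=-1/2$.

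Let $\rho(x)$ be the distance from $x$ to a segment of length $\ell$. Off the segment, $\Delta\rho\ge0$, so that $\Delta(W\circ\rho)\le W\circ\rho+f(W\circ\rho)$. Across the segment, the normal derivative of $W\circ\rho$ jumps by $-1$. The endpoints contribute no mass to the Laplacian, because the gradient is bounded. Hence $W\circ\rho$ is a supersolution of \eqref{eq.w} for the source $\nu_\ell$, and $w_{\nu_\ell}\le W\circ\rho$ by Lemma \ref{lem.w}(ii). The level set $\{\rho=r\}$ has length $2\ell+2\pi r$, so
$$A_\delta(\nu_\ell)\le2t\ell+\pi t^2+2\int_t^\infty e^{-k(r-t)}(2\ell+2\pi r)\dd r.$$
The last integral tends to $0$ with $\delta$. Therefore \eqref{eq.sum} gives $|\{u>m\}|\le2tL+N\pi t^2$. We apply this bound with a threshold $m'<m$ and let $m'\to m$ to obtain \eqref{eq.area}.
\medskip

\noindent\textit{Step 4: We treat the case of a rectangle.}

Tile the plane by successive reflections of $D$ across its sides, and reflect the paths accordingly. By the method of images, $u$ is the restriction to $D$ of the potential generated in the plane by all the reflected paths.

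Fix $0<m'<m$, let $h'$ be the corresponding spacing, and keep only the paths in a block of $j\times j$ tiles. Since $K$ decays exponentially, there is $j_0$, independent of $j$, such that the discarded paths contribute at most $m-m'$ in the central $(j-2j_0)^2$ tiles. The result for the plane then gives
$$(j-2j_0)^2\,\big|\{x\in D:\ u(x)\ge m\}\big|\le j^2\big(h'L+N\pi h'^2/4\big).$$
We let $j\to\infty$, and then $m'\to m$.
\end{proof}

\subsection{The construction of nearly shortest paths}

\begin{proof}[Proof of Theorem \ref{th.short}]
The lower bound is Theorem \ref{th.area} with $N=1$. The construction below proves the upper bound. It does not use that $D$ is a rectangle.
\medskip

\noindent\textit{Step 1: We build a path from a hatching and a contour.}

Consider the lines $\R\times(a+h\Z)$. The total length of their intersection with $\Omega_T$ has mean value $|\Omega_T|/h$ over $a\in(0,h)$. By Sard's theorem, for almost every $a$ the lines avoid the corners of $\partial\Omega_T$ and cross it transversally. We choose such an $a$ for which the total length is at most $|\Omega_T|/h$, and we translate so that $a=0$.

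The intersection consists of finitely many chords, whose endpoints divide $\partial\Omega_T$ into an even number of arcs. Let $p\ge1$ be an integer. Form a graph from the chords, $p$ copies of each arc, and one more copy of every second arc. This graph is connected and all its vertices have degree $2p+2$, so it has an Euler circuit $\xi$. If there is no chord, $\xi$ simply runs $p$ times along $\partial\Omega_T$. In both cases, its length is at most $|\Omega_T|/h+(p+1)|\partial\Omega_T|$.
\medskip

\noindent\textit{Step 2: We check that $\xi$ melts the target.}

The temperature $u$ generated by $\xi$ is continuous and nonnegative in $D$. Let $G(|y|)$ be the Dirichlet Green's function of $1-\Delta$ in the unit disk, with pole at the center. For $x\in\partial\Omega_T$, the closed disk of center $x$ and radius $1$ lies in $D$. Moreover, $\partial\Omega_T$ meets every circle of center $x$ and radius $r<1$. Hence
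$$u(x)\ge\int_{B(x,1)}G(|y-x|)\dd\mu_\xi(y)\ge p\int_0^1G(r)\dd r.$$
We choose $p$, depending only on $m$, so that the right-hand side exceeds $m\cosh t$. Then $u>U$ on $\partial\Omega_T$, where $U$ is given by \eqref{eq.U}. Inside $\Omega_T$, the functions $u$ and $U$ have the same sources. The strong maximum principle gives $u>U\ge m$ on $\overline{\Omega_T}$.
\medskip

\noindent\textit{Step 3: We make the curve simple.}

Let $\Gamma_k$ be given by Lemma \ref{lem.simple}, with $\mathcal O\Subset D$, and let $v$ be as in \eqref{eq.dec}. The open sets $\{\min(K,j)*\mu_\xi+v>m\}$ increase with $j$ and cover the compact set $\overline{\Omega_T}$, so one of them contains it. When $\mu_\xi$ is replaced by $\delta_{\Gamma_k}$, both this truncated potential and the correction $v$ change by amounts that tend to $0$ uniformly on $\overline{\Omega_T}$. Thus $\Gamma_k$ melts $\overline{\Omega_T}$ for large $k$. This proves the upper bound with $C=p+2$.
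\end{proof}

\subsection{General domains and periodic patterns}

\begin{proof}[Proof of Corollary \ref{cor.J}]
We begin with (ii), where we may assume that $L_R=O(R^2)$. The function $v$ in \eqref{eq.dec} solves $\Delta v=v$ in $RD$, and its $L^1$ norm is at most $2L_R$. Let $\eta=\dist(\Omega_T,\partial D)$, and let $I_0$ be the modified Bessel function. The mean value formula gives
$$|v(x)|\int_{B(0,\eta R)}I_0(|y|)\dd y=\Big|\int_{B(x,\eta R)}v\dd y\Big|\le2L_R,\qquad x\in R\Omega_T.$$
Since $I_0$ grows exponentially, $v\to0$ uniformly on $R\Omega_T$. Fix $0<m'<m$, with corresponding spacing $h'$. Because $J=o(R^2)$, we have $K*\mu\ge m'$ on $R\Omega_T$, outside a set of area $o(R^2)$. Theorem \ref{th.area} for the plane gives $h'L_R\ge R^2|\Omega_T|-o(R^2)$. Letting $m'\to m$ proves (ii).

For (i), take the path $\xi$ constructed above for $R\Omega_T$. Its chords have total length $R^2|\Omega_T|/h+O(R)$, and $p$ does not depend on $R$. The first integral in $J$ vanishes. The mass of $\mu_\xi$ in any disk of radius $r\le1$ is at most $Cr$, uniformly in $R$, so that
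$$K*\mu_\xi(x)\le Ce^{-\dist(x,R\Omega_T)/2}.$$
The Neumann data of $v$, and hence its $H^1$ norm, are exponentially small in $R$. The integral of $u^2$ outside $R\Omega_T$ is therefore $O(R)$, and so is $J$. Finally, $K\in L^2(\R^2)$, so the temperatures of the simple arcs $\Gamma_k$ converge to $u$ in $L^2$. Thus $\Gamma_k$ has the required properties for large $k$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.torus}]
By scaling, it suffices to prove the first bound for $\kappa=1$. Write $\mathbb T=\R^2/\Lambda$ and lift the curve to a path $\xi$ of duration $L$. Its endpoints differ by a nonzero vector of $\Lambda$. We write this vector as $pe_1$, where $(e_1,e_2)$ is a basis of $\Lambda$ and $p\ge1$ is an integer. The translates $\xi+i_1e_1+i_2e_2$, $0\le i_1,i_2<j$, join up into at most $pj$ paths, of total duration $j^2L$.

Let $0<m<\min u_1$. By the decay of $K$, these paths generate a temperature at least $m$ on a set of area $j^2|\mathbb T|-O(j)$. Applying Theorem \ref{th.area} and letting $j\to\infty$, we get $d\le2\arsinh(1/(2m))$, that is, $m\le1/(2\sinh(d/2))$. This proves the first bound.

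The function $u_\kappa-1/(\kappa^2d)-u_*$ has mean zero, and its Fourier coefficient at a frequency $k\ne0$ is $O(\kappa^2|k|^{-4})$. It therefore tends uniformly to $0$ as $\kappa\to0$. The second bound follows from
$$\frac1{2\kappa\sinh(\kappa d/2)}=\frac1{\kappa^2d}-\frac d{24}+O(\kappa^2).$$
A simple closed geodesic lifts to parallel lines with spacing $d$, and the explicit solution \eqref{eq.U} shows that equality holds in this case.
\end{proof}

\section{Conclusion and perspectives}\label{sec.concl}

\noindent In the steady model with constant power, no scanning pattern improves on hatching by more than a perimeter term. The gain to be expected from a numerical optimization of the length is therefore at most of that order. Inequality \eqref{eq.area} also gives an explicit lower bound with which any computed path can be compared.

Several questions are not settled here.
\begin{itemize}
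\item We have not shown that every nearly optimal path looks locally like a hatching. A natural route is to bound the weights \eqref{eq.omega} from below, uniformly in the penalization parameter.
\item The sharp perimeter term is unknown. The contour passes of our construction also ignore the overheating constraint of \cite{BAT}, although the lower bound remains valid when it is imposed.
\item Theorem \ref{th.KP} concerns continuous motions. Its extension to arbitrary contractions of the plane, which would parallel \cite{BC}, is open.
\end{itemize}

\appendix
\section{Solvability of the extended equation}\label{app}

\noindent This appendix proves Lemma \ref{lem.ext}. Let $\lambda=1+\sup(g'+b)\ge1$.
\medskip

\noindent\textit{Step 1: We invert $\lambda-\calL_0$.}

By lifting and the Fourier transform, $\lambda-\calL_2$ is a bijection of $\calS$. Its inverse $B_\lambda$ is the convolution with $K_\lambda$ in $\R^{n+2}$, and it extends to bounded continuous functions with norm $1/\lambda$. For $\varphi\in\calS$, set
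$$A\varphi(x,s)=-\int_s^\infty(B_\lambda\partial_s\varphi)(x,s')\dd s'.$$
Then $A\varphi\in\calS$, and \eqref{eq.inter} gives $\partial_s(\lambda-\calL_0)A\varphi=\partial_s\varphi$. Hence $(\lambda-\calL_0)A\varphi=\varphi$. Evaluating this equation at the extrema of $A\varphi$ shows that $\|A\varphi\|_\infty\le\|\varphi\|_\infty/\lambda$.

In what follows, $Z$ stands for $\partial_s$ or for any component of $R_0=\nabla_x-x\partial_s$. By \eqref{eq.inter}, $ZA=B_\lambda Z$ on $\calS$.
\medskip

\noindent\textit{Step 2: We construct a fixed point of class $\mathcal C^1$.}

Define $v_k\in\calS$ by $v_0=0$ and
\begin{equation}\label{eq.iter}
v_{k+1}=A\big(S+(\lambda-1-b)v_k-g(v_k)\big).
\end{equation}
Since $0\le\lambda-1-b-g'\le\lambda-1$, this iteration contracts the uniform norm with ratio $1-1/\lambda$. Hence $v_k$ converges uniformly to a continuous function $v$ that vanishes at infinity. Applying $Z$, we obtain
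$$Zv_{k+1}=B_\lambda(\varphi_k+\alpha_kZv_k),\quad\text{where }\varphi_k=ZS-v_kZb\text{ and }\alpha_k=\lambda-1-b-g'(v_k).$$
The functions $\varphi_k$ and $\alpha_k\in[0,\lambda-1]$ converge uniformly, to $\varphi$ and $\alpha$ say. Let $y$ be the bounded continuous solution to $y=B_\lambda(\varphi+\alpha y)$. Then
$$\|Zv_{k+1}-y\|_\infty\le(1-1/\lambda)\|Zv_k-y\|_\infty+o(1),$$
so $Zv_k\to y$ uniformly. Since $\nabla_x=R_0+x\partial_s$, it follows that $v\in\mathcal C^1(H)$ and $Zv=y$.

Moreover, $|\varphi_k|\le\psi$ for a fixed, rapidly decreasing continuous function $\psi$. The resolvent identity $B_\lambda(\psi+(\lambda-1)B_1\psi)=B_1\psi$ and an induction give $|Zv_k|\le B_1\psi$. Thus all the functions $Zv$ are rapidly decreasing, and so is $v=-\int_s^\infty\partial_sv\dd s'$.
\medskip

\noindent\textit{Step 3: We prove that $v\in\calS$.}

After lifting to $\R^{n+2}$, we have, in the sense of distributions,
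$$-\Delta\widetilde{Zv}+\big(1+\widetilde b+g'(\widetilde v)\big)\widetilde{Zv}=\widetilde{ZS}-\widetilde v\,\widetilde{Zb},\qquad\nabla\widetilde v=\big(\widetilde{R_0v}+x\,\widetilde{\partial_sv},\ z\,\widetilde{\partial_sv}\big).$$
Suppose that $\widetilde v$ is of class $\mathcal C^j$, with rapidly decreasing derivatives up to order $j$. This holds for $j=1$ by Step 2. Interior elliptic estimates on unit balls, applied to the first relation, give the same property for each $\widetilde{Zv}$. The second relation then gives it for $\widetilde v$ with $j+1$ in place of $j$. Hence $\widetilde v$ is a Schwartz function, and $v\in\calS$.

Finally, $A$ is continuous for the uniform norm, so we may pass to the limit in \eqref{eq.iter}. Applying $\lambda-\calL_0$ to the result gives the required equation. \qed

\end{document}
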